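# Beyond the Best Threshold: The Sample Complexity of Learning on Extreme Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors for extreme covariates are usually trained on the $k$ observations of largest norm. Their guarantees combine a term $\sqrt{V/k}$, where $V$ is the VC dimension, with a bias term that is seldom analyzed. We determine the best achievable excess risk at infinity, bias included. For every VC class of classifiers and every stable model for the bias, the minimax risk is the sum of two explicit moduli, up to universal constants and a logarithmic factor in the second. The first is the cost of learning when the form of the bias is known. The second is the cost of not knowing it, and does not depend on $V$. Under regular variation of higher order, with leading exponent $\rho$ and remainder exponent $\beta$, the sample complexity is exactly of order $V\varepsilon^{-2-1/\beta}+\varepsilon^{-2-1/\rho}$. Empirical risk minimization needs $V\varepsilon^{-2-1/\rho}$ observations, even with the best $k$. Finally, a single model-free algorithm attains the rate $n^{-1/2+o(1)}$ whenever the bias has expansions of all orders in powers and logarithms, with unknown exponents.

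## 1 Introduction

In learning on extreme covariates, a predictor of $Y$ from a heavy-tailed vector $\mathbf X$ is judged by its *risk at infinity*, the limit of its risk given $\|\mathbf X\|>t$. The works surveyed by Clémençon and Sabourin (2025) apply Empirical Risk Minimization (ERM) to the angles of the $k$ largest of $n$ observations. Over a class of VC dimension $V$, the excess risk is at most a multiple of

$$\sqrt{V/k}+\mathrm{Bias}(k/n).\tag{1}$$

Here $\mathrm{Bias}(p)$ is the largest gap between the risk at infinity and the risk above the $1-p$ quantile of the norm. If it is of order $p^\rho$, then (1) requires $n\asymp V\varepsilon^{-2-1/\rho}$ observations for accuracy $\varepsilon$.

The survey ends by singling out the trade-off in (1) as a central issue. It leaves open whether this trade-off belongs to the learning problem or only to the method.

**Purpose & contributions.** We answer this question in three steps.

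1. Theorem 3.1 characterizes the minimax excess risk at infinity for every VC class and every stable bias model.
2. If only the size of the bias is known, (1) is optimal. Under the higher-order conditions customary in Extreme Value Theory (EVT), ERM can lose a polynomial factor, whatever the choice of $k$. Theorem 4.1 gives the exact rate under these conditions. Theorem 4.2 gives the rate $\sqrt{V/n}$, up to logarithms, in a model that includes Student distributions.
3. Theorem 5.1 is a distribution-free oracle inequality. One algorithm competes with the best signed combination of dyadic thresholds, at an additive cost with no complexity term.

The mechanism is simple. The many moderately large observations reveal the directions in which the function $g\mapsto R_t(g)$ moves as $t$ grows. The few very large observations are needed only to tell how far it moves, which is a low-dimensional question.

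**Scope.** The upper bounds hold for all bounded losses of finite VC-subgraph dimension. The lower bounds concern binary classification. Covariates are taken on a given scale, so empirical marginal standardization is not covered. We do not study computational cost.

**Related work.** The framework is due to Jalalzai et al. (2018) for classification and Clémençon et al. (2023a) for regression. It rests on VC inequalities for rare events (Goix et al., 2015). Extensions cover rank transformations (Clémençon et al., 2023b), cross-validation (Aghbalou et al., 2024) and quantile regression (Leroux et al., 2026). As the review by Engelke et al. (2026) explains, these guarantees scale with $k$ rather than $n$.

For the tail index, minimax rates go back to Hall and Welsh (1984) and Drees (2001). Adaptive choices of $k$ are analyzed by Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). The preprint arXiv:2612.08077 treats higher-order terms whose exponents are multiples of one unknown exponent. In the multivariate case, Zhang et al. (2023) obtain minimax rates in Wasserstein distance. The closest work on the bias is Fougères et al. (2015), who remove its leading term from the empirical tail dependence function, asymptotically and in fixed dimension. To our knowledge, the joint effect of complexity and of a bias of unknown form has not been determined before.

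Several of our tools have classical origins. Moduli of continuity come from Donoho and Liu (1991), and from Cai and Low (2004) for unions of convex sets. Fitting on a small set of test functions goes back to Yatracos (1985); see also Lattimore et al. (2020). Section 5 combines the rule of Lepski (1990) with the commuting-filter argument of Juditsky and Nemirovski (2009).

**Outline.** Section 2 gives the background. Section 3 presents the algorithm and the minimax theorem, which Section 4 applies to regular variation of higher order. Section 5 removes the need to know the model, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Notations

Fix a norm on $\mathbb R^d$ and write $\theta(\mathbf x)=\mathbf x/\|\mathbf x\|$. The norm of $L^2(0,1)$ is $\|\cdot\|_2$. The letter $C$ denotes a constant that may change from line to line and is universal unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide such constants. We put

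$$\gamma(x)=\frac{x}{2x+1},\qquad\gamma(\infty)=\frac12,\qquad u^\infty=0\quad(0<u\le1).$$

### 2.2 Learning on Extreme Covariates

Let $(\mathbf X,Y)\sim P$, where $\|\mathbf X\|$ has a continuous distribution with unbounded support, and let $Z=(\theta(\mathbf X),Y)$. Each $g$ in a countable class $\mathcal G$ has a loss $\ell_g(Z)\in[0,1]$. The losses form a class of VC-subgraph dimension $V\ge1$. In *classification*, $Y\in\{-1,1\}$, $\ell_g(\theta,y)=\mathbf 1\{g(\theta)\ne y\}$, and $V$ is the VC dimension of $\mathcal G$. Define

$$R_t(g)=\mathbb E[\ell_g(Z)\mid\|\mathbf X\|>t],\qquad R_\infty(g)=\limsup_{t\to\infty}R_t(g),\qquad\mathcal E(g)=R_\infty(g)-\inf_{\mathcal G}R_\infty .$$

These definitions extend to arbitrary classifiers on $\mathbb R^d$.

We observe $2n$ independent copies of $(\mathbf X,Y)$, split into two halves. Order the first half by decreasing norm and let $\widehat R_k(g)=k^{-1}\sum_{i\le k}\ell_g(Z_{(i)})$. A prime marks an empirical quantity computed on the second half.

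Let $t(p)$ be a $1-p$ quantile of $\|\mathbf X\|$, and fix an integer $3\le N\le n$. For $u\in(0,1]$, the *risk curve*, its empirical version and the *bias curve* are

$$r_g(u)=R_{t(Nu/n)}(g),\qquad\widehat r_g(u)=\widehat R_{\lceil Nu\rceil}(g),\qquad b_g(u)=r_g(u)-R_\infty(g).$$

Our assumptions concern these curves only, so nothing is assumed below the threshold $t(N/n)$. The integer $N$ plays a different role from $k$, because the bias at level $N/n$ need not be small. In the examples, $N$ is a fixed fraction of $n$.

### 2.3 Statistical Learning Theory

We use three standard facts. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) and Boucheron et al. (2013, Theorem 12.5). Let $\xi=\sup_f|\sum_{i\le n}\{f(Z_i)-\mathbb Ef(Z_i)\}|$, for i.i.d. variables $Z_i$ and a countable class with envelope $F$.

- **(T1)** A $[0,1]$-valued class of VC-subgraph dimension at most $V$ is covered by $(C/\epsilon)^{2V}$ balls of radius $\epsilon\in(0,1)$ in $L^2(Q)$, for every probability measure $Q$.
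- **(T2)** If the covering numbers at radius $\epsilon\|F\|_{L^2(Q)}$ are at most $(C/\epsilon)^v$ for all $Q$ and $\epsilon\in(0,1)$, with $v\ge1$, then $\mathbb E\xi\le C\sqrt{vn\,\mathbb EF^2}$.
- **(T3)** With probability at least $1-e^{-x}$, we have $\xi\le C(\mathbb E\xi+\sqrt{xn\,\mathbb EF^2}+x\sup F)$.

## 3 The Minimax Risk at Infinity

### 3.1 Framework and Preliminaries

A *bias set* is a nonempty, convex, symmetric set $B$ of Borel functions $b:(0,1]\to[-1,1]$ with $b(0+)=0$. A *bias model* is any nonempty family $\mathfrak B$ of bias sets. We write $P\in\mathcal P(\mathfrak B)$ if one set $B\in\mathfrak B$ contains all the curves $b_g$, $g\in\mathcal G$.

The learner knows $\mathfrak B$ but not $B$. For instance, $B$ may consist of multiples of an unknown auxiliary function. The family $\mathfrak B$ may be uncountable, and no entropy condition is imposed on it.

For a probability measure $\kappa$ on $(0,1]$, put $T_\kappa b(u)=\int b(qu)\,\kappa(dq)$. This is the bias curve obtained by raising the threshold at random.

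**Assumption 3.1 (Stability).** For every $B\in\mathfrak B$ and every $\kappa$, the set $T_\kappa B$ is contained in a member of $\mathfrak B$.

The minimax risk is

$$\mathfrak M=\inf_{\widehat g}\sup_{P\in\mathcal P(\mathfrak B)}\mathbb E\,\mathcal E(\widehat g).$$

In classification, the infimum is over all learning rules, including those whose output is neither angular nor in $\mathcal G$. We describe $\mathfrak M$ through two moduli, in which $c$ denotes a real constant:

$$\begin{aligned}
\omega(\sigma)&=\sup\{|c|:\ \|c+b\|_2\le\sigma,\ b\in B\in\mathfrak B\},\\
\bar\omega(\sigma)&=\sup\{|c|:\ \|c+b+b'\|_2\le\sigma,\ b\in B\in\mathfrak B,\ b'\in B'\in\mathfrak B\}.
\end{aligned}$$

The first measures how well a bias can hide a constant. The second measures how well the difference between two competing forms of bias can do so. Both are nondecreasing. Since bias sets are convex and contain zero,

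$$\sigma\le\omega(\sigma)\le\bar\omega(\sigma),\qquad\omega(a\sigma)\le a\,\omega(\sigma),\qquad\bar\omega(a\sigma)\le a\,\bar\omega(\sigma)\quad(a\ge1).\tag{2}$$

### 3.2 Deviations over All Thresholds

Applying a VC inequality to each dyadic level separately gives an integrated squared error of order $(V\log N)/N$. The next result replaces the product $V\log N$ by a sum.

**Proposition 3.1 (Deviations of the risk curves).** *Let $I_j=(2^{-j-1},2^{-j}]$. There is a universal constant $C_0$ such that, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{g\in\mathcal G}\Big(\sum_{j\ge0}2^{-j}\sup_{I_j}|\widehat r_g-r_g|^2\Big)^{1/2}\le\sigma_N(V,\delta):=C_0\sqrt{\frac{V+\log(N/\delta)}N}.\tag{3}$$

*Moreover, for each fixed $u\in(0,1]$,*

$$\mathbb E\sup_g|\widehat r_g(u)-r_g(u)|\le C\sqrt{V/(Nu)}.\tag{4}$$

On the event (3), every $g$ satisfies

$$\|\widehat r_g-r_g\|_2\le\sigma_N(V,\delta),\qquad|\widehat r_g(2^{-j})-r_g(2^{-j})|\le2^{j/2}\sigma_N(V,\delta)\quad(j\ge0).$$

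Inequality (4) is the usual single-threshold bound behind (1).

### 3.3 Anchored Empirical Risk Minimization

Let $\psi:\mathcal G\to\mathbb R^D$ be a bounded feature map. A nonempty set $\mathcal A\subset\mathcal G$ is a set of *anchors* if $|\mathcal A|\le9^D$ and

$$\sup_{g\in\mathcal G}|\langle w,\psi(g)\rangle|\le2\max_{g\in\mathcal A}|\langle w,\psi(g)\rangle|\qquad\text{for all }w\in\mathbb R^D.\tag{5}$$

We call the following procedure *anchored ERM*.

1. From the first half, compute features $\psi(g)$ that are linear combinations of the $\widehat R_k(g)$, and a set of anchors $\mathcal A$.
2. From the second half, compute an estimate $y_g$ of $R_\infty(g)$ for each anchor $g$.
3. Choose $\widehat w$ to minimize $\max_{g\in\mathcal A}|\langle w,\psi(g)\rangle-y_g|$, and put $\widehat R_\infty(g)=\langle\widehat w,\psi(g)\rangle$ for all $g\in\mathcal G$.
4. Return $\widehat g$ minimizing $\widehat R_\infty$ over $\mathcal G$ up to $1/n$.

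The last step is ERM with data-driven weights of either sign. The selections can be made measurably, by taking the first admissible element of a countable list or the minimum-norm solution of a linear program.

**Lemma 3.1 (Anchors).** *A set of anchors always exists. With $\Delta=\inf_w\sup_g|\langle w,\psi(g)\rangle-R_\infty(g)|$, we have*

$$\sup_{g\in\mathcal G}|\widehat R_\infty(g)-R_\infty(g)|\le5\Delta+4\max_{g\in\mathcal A}|y_g-R_\infty(g)|.\tag{6}$$

*Furthermore, with $\lambda$ ranging over finitely supported families,*

$$\Delta\le\sup\Big\{\sum_g\lambda_gR_\infty(g):\ \sum_g|\lambda_g|\le1,\ \sum_g\lambda_g\psi(g)=0\Big\}.\tag{7}$$

The excess risk $\mathcal E(\widehat g)$ is at most twice the left side of (6), plus $1/n$. The losses of the anchors have VC-subgraph dimension at most $\log_29^D\le4D$, however large $V$ is.

### 3.4 Statistical Guarantees

Our main result follows by showing that $O(\log^2N)$ features suffice for all stable models.

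**Theorem 3.1 (Minimax risk at infinity).** *Let $\mathfrak B$ satisfy Assumption 3.1, and let $\mathcal G$ be a class of classifiers with VC dimension $1\le V\le N$. Then*

$$\frac1{72}\left\{\omega\Big(\sqrt{\tfrac VN}\Big)+\bar\omega\Big(\tfrac1{\sqrt N}\Big)\right\}\le\mathfrak M\le C\left\{\omega\Big(\sqrt{\tfrac VN}\Big)+\bar\omega\Big(\tfrac{\log N}{\sqrt N}\Big)\right\}.\tag{8}$$

*The lower bound holds even among regularly varying laws with unit Pareto norm.*

*For any loss class as in Section 2.2 and any $\delta\in(0,1)$, there is a version of anchored ERM such that, under every $P\in\mathcal P(\mathfrak B)$, with probability at least $1-\delta$,*

$$\sup_g|\widehat R_\infty(g)-R_\infty(g)|\le C\left\{\omega\Big(\sqrt{\tfrac VN}\Big)+\bar\omega\Big(\sqrt{\tfrac{\log^2N+\log(1/\delta)}N}\Big)\right\}.\tag{9}$$

By (2), the two sides of (8) differ by at most a factor $C\log N$. They match up to a universal constant whenever the first term on the right dominates. Extrapolating each risk curve separately would only give the bound $\bar\omega(\sqrt{V/N})$, up to logarithms. Section 4 shows that this can be polynomially larger.

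**Remark 3.1 (Learnability).** For fixed $\mathcal G$ and a stable model $\mathfrak B$, we have $\mathfrak M\to0$ as $N\to\infty$ if and only if $V<\infty$ and $\bar\omega(0+)=0$. For $V=\infty$, apply the proof of the lower bound to $N$ shattered points.

**Remark 3.2 (Other tasks).** Bound (9) covers bounded least squares regression. With $\ell_g(Z)=\mathbf 1\{\theta(\mathbf X)\in g\}$, it also covers uniform estimation of the angular probability measure over a VC class of sets.

## 4 Regular Variation of Higher Order

In this section, $\mathcal G$ is a class of classifiers with $1\le V\le N$.

### 4.1 Bias of Known Size

Let $A:(0,1]\to[0,1]$ be nondecreasing with $A(0+)=0$. The single set $\{b:|b|\le A\}$ is a stable model.

**Proposition 4.1 (When thresholding is optimal).** *In this model,*

$$\mathfrak M\asymp\inf_{0<u\le1}\big\{A(u)+\sqrt{V/(Nu)}\big\},$$

*and ERM with a suitable $k$ attains this rate.*

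Any improvement on (1) must therefore use the form of the bias.

### 4.2 Unknown Auxiliary Functions

Fix $m\ge1$, $L\ge1$ and $0<\rho_1<\rho_1'<\dots<\rho_m<\rho_m'<\beta\le\infty$.

**Assumption 4.1 (Higher-order regular variation).** There are Borel functions $A_1,\dots,A_m:(0,1]\to(0,1]$ and coefficients $|M_j(g)|\le L$ such that, for all $g$ and all $q,u\in(0,1]$,

$$\Big|b_g(u)-\sum_{j\le m}M_j(g)A_j(u)\Big|\le Lu^\beta,\qquad L^{-1}q^{\rho_j'}\le\frac{A_j(qu)}{A_j(u)}\le Lq^{\rho_j}.\tag{10}$$

Both the $A_j$ and the $M_j$ are unknown. Each choice of $(A_j)$ defines a bias set, consisting of the functions bounded by one that admit such an expansion. The inequalities in (10) are preserved by $T_\kappa$, so the model is stable.

This is a nonasymptotic form of the usual higher-order conditions. Indeed, suppose that, uniformly in $g$ as $p\to0$,

$$R_{t(p)}(g)-R_\infty(g)=\sum_{j\le m}M_j(g)a_j(p)+O(a_{m+1}(p)),$$

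where the $M_j$ are bounded and the $a_j>0$ are regularly varying with strictly increasing positive indices. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) then give (10) whenever $N/n$ is below some $p_0>0$. The exponents in (10) can be taken arbitrarily close to those indices.

**Theorem 4.1 (Exact rate).** *In the model of Assumption 4.1, with constants depending only on its parameters,*

$$\mathfrak M\asymp\Big(\frac VN\Big)^{\frac\beta{2\beta+1}}+\Big(\frac1N\Big)^{\frac{\rho_1}{2\rho_1+1}}.$$

The leading bias exponent thus appears only in a term that is free of $V$. Accuracy $\varepsilon$ requires $N\asymp V\varepsilon^{-2-1/\beta}+\varepsilon^{-2-1/\rho_1}$.

**Example 4.1 (Contamination by lighter tails).** Mix $m+1$ populations. Within each, let the norm be independent of $Z$ and have a regularly varying tail, with indices $0<\alpha_0<\dots<\alpha_m$. If $R^{(j)}$ is the risk in population $j$, the bias equals

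$$\sum_{j\ge1}\mathbb P\{\text{population }j\mid\|\mathbf X\|>t(p)\}\,\{R^{(j)}(g)-R^{(0)}(g)\}.$$

The weights are regularly varying in $p$ with indices $\alpha_j/\alpha_0-1$. Assumption 4.1 therefore holds with $\beta=\infty$ and $N\asymp n$. Once $V\ge N^{1/(2\rho_1+1)}$, the rate is $\sqrt{V/n}$, as if the whole sample came from the limit law.

### 4.3 Unknown Exponents

When the auxiliary functions are powers, both terms become nearly parametric. Fix $\rho>0$ and $L\ge1$.

**Assumption 4.2 (Generalized power series).** For some unknown exponents $\rho_j\ge j\rho$, $j\ge1$, every $g$ satisfies

$$b_g(u)=\sum_{j\ge1}M_j(g)u^{\rho_j},\qquad\sum_{j\ge1}|M_j(g)|\le L.$$

Each sequence $(\rho_j)$ defines a bias set as before, and $T_\kappa$ maps this set into itself.

**Theorem 4.2 (Nearly parametric rate).** *In this model, with constants depending only on $\rho$ and $L$, for $0<\sigma\le1$,*

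$$\omega(\sigma)\asymp\sigma\log^{1/\rho}(e/\sigma),\qquad\bar\omega(\sigma)\asymp\sigma\log^{2/\rho}(e/\sigma).$$

*Consequently,*

$$\sqrt{\frac VN}\log^{1/\rho}\frac{eN}V+\frac{\log^{2/\rho}N}{\sqrt N}\ \lesssim\ \mathfrak M\ \lesssim\ \sqrt{\frac VN}\log^{1/\rho}\frac{eN}V+\frac{\log^{1+2/\rho}N}{\sqrt N}.$$

For $V\ge(\log N)^{2+2/\rho}$, the first term dominates and the bounds match.

**Example 4.2 (Student classes).** Given $Y=y$, let $\mathbf X$ be multivariate Student with $\alpha$ degrees of freedom, location $\mu_y$ and positive definite scale matrix $\Sigma_y$. Put $Q_y(\mathbf z)=\mathbf z^\top\Sigma_y^{-1}\mathbf z/\alpha$. In the coordinates $x=1/\|\mathbf X\|$ and $\theta$, the class density is proportional to

$$x^{\alpha-1}\{x^2+Q_y(\theta-x\mu_y)\}^{-(\alpha+d)/2}.$$

The second factor is holomorphic and bounded on a complex disc around $x=0$, uniformly in $(\theta,y)$. Hence

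$$\mathbb E[\ell_g(Z);\|\mathbf X\|>1/x]=x^\alpha H_g(x),\qquad p=\mathbb P(\|\mathbf X\|>1/x)=x^\alpha H(x),$$

where $H_g$ and $H$ are holomorphic and uniformly bounded, and $H(0)>0$. Inverting $p^{1/\alpha}=xH(x)^{1/\alpha}$ shows that $R_{t(p)}(g)$ is a holomorphic function of $p^{1/\alpha}$, uniformly bounded on a fixed disc. Cauchy's estimates give Assumption 4.2 with $\rho=1/\alpha$ and $N=\lfloor p_0n\rfloor$ for some $p_0>0$.

The rate $\sqrt{V/n}$ is thus attainable up to logarithms. In comparison, (1) gives only $(V/n)^{1/(\alpha+2)}$, unless the first coefficient vanishes identically.

### 4.4 Nonnegative Weights Are Suboptimal

The gap between (1) and these rates cannot be closed by a better analysis of ERM.

**Proposition 4.2.** *For every $\rho>0$, there is a regularly varying law with $b_g(u)=M(g)u^\rho$, $|M(g)|\le1$, that has the following property. Order the whole sample by norm, and take any deterministic weights $w_i\ge0$, possibly depending on the law. The minimizer of $\sum_iw_i\ell_g(Z_{(i)})$, with ties in each direction broken by a fair coin, has expected excess risk at least $(V/N)^{\gamma(\rho)}/18$.*

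This law satisfies Assumption 4.2, and Assumption 4.1 if $\rho=\rho_1$. The proposition covers ERM with an oracle choice of $k$.

## 5 Learning without a Bias Model

We now take $N=n$ and assume nothing about the bias. For $j\ge0$, write $a_j(g)=r_g(2^{-j})$ and $\widehat a_j(g)=\widehat r_g(2^{-j})$. The latter sequence is constant from $J=\lceil\log_2n\rceil$ onwards. We use the features $\psi=(\widehat a_0,\dots,\widehat a_J)$, so that $D=J+1$.

It remains to define $y_g$. Fix an integer $K\ge1$ and $\delta\in(0,1)$, and introduce the *filters*

$$\mathcal Q_K=\Big\{q\in\mathbb R^{K+1}:\sum_{l=0}^Kq_l=1,\ \sum_{l=0}^K|q_l|\le K\Big\},\qquad(qa)_i=\sum_{l=0}^Kq_la_{i+l}.$$

Put $s_i=K2^{(i+K)/2}\sigma_n(4D,\delta)$. A pair $(j,q)$, with $q\in\mathcal Q_K$, is *admissible* for $g$ if

$$|(q\widehat a'(g))_j-(q\widehat a'(g))_i|\le4s_i\qquad\text{for all }i\ge j.$$

For each $j$ this is a finite linear feasibility problem, and $j=J$ is always feasible. Choose an admissible pair $(\widehat j,\widehat q)$ with the smallest $\widehat j$, and set $y_g=(\widehat q\,\widehat a'(g))_{\widehat j}$. No exponent is estimated.

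**Theorem 5.1 (Oracle inequality).** *For every $P$, with probability at least $1-\delta$,*

$$\begin{aligned}
\mathcal E(\widehat g)\le{}&10\inf_{w\in\mathbb R^{J+1}}\sup_g\Big|\sum_jw_j\widehat a_j(g)-R_\infty(g)\Big|\\
&+CK^22^K\sup_g\inf_{q\in\mathcal Q_K,\,j\ge0}\left\{\sup_{i\ge j}|(qa(g))_i-R_\infty(g)|+\sqrt{\frac{2^j\log(n/\delta)}n}\right\}.
\end{aligned}$$

The first term is the error of the best signed combination of dyadic thresholds, chosen with knowledge of both the data and $R_\infty$. The second is a bias–variance trade-off for a single predictor.

**Corollary 5.1 (Adaptive rates).** *Take $\delta=1/n$, and let $K$ be the largest integer with $K^22^K\le2\log n$.*

*(i) If Assumption 4.1 holds for some unknown $N\le n$ and unknown parameters, then*

$$\mathbb E\,\mathcal E(\widehat g)\lesssim(V/N)^{\gamma(\beta)}+N^{-\gamma(\rho_1)}\log^2n.$$

*(ii) Suppose that, for some $\rho_j>0$, integers $l_j\ge0$, $\beta\in(0,\infty)$ and $p_0>0$,*

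$$\sup_g\Big|R_{t(p)}(g)-R_\infty(g)-\sum_{j\le m}M_j(g)p^{\rho_j}(\log p)^{l_j}\Big|\le Lp^\beta\qquad(p\le p_0).$$

*Then*

$$\mathbb E\,\mathcal E(\widehat g)\lesssim(V/n)^{\gamma(\beta)}+n^{-\gamma(\beta)}\log^2n.$$

*The constants depend only on $L$, the exponents and, in (ii), $p_0$. If an expansion as in (ii) exists for every $\beta$, the expected excess risk is at most $n^{-1/2+o(1)}$.*

## 6 Conclusion

The trade-off in the choice of $k$ is unavoidable when only the size of the bias is known. When the bias has structure, observations below the optimal threshold are informative, and signed weights can use them. Ignorance of that structure has a cost that does not grow with the VC dimension.

Two questions remain. A logarithmic gap persists in the second term of Theorem 3.1, although Theorem 4.1 closes it under higher-order regular variation. It would also be useful to prove an analogue of Proposition 3.1 for rank-standardized covariates, since this is the only probabilistic ingredient of our upper bounds.

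## Appendix A. Proof of Proposition 3.1

Let $U_i$ be the survival function of the norm evaluated at $\|\mathbf X_i\|$. It is uniform on $(0,1)$. Put $W_i=nU_i/N$. For $f\in\mathcal F=\{\ell_g\}\cup\{1\}$ and an interval $I$, define

$$S_f(I)=\sum_{i\le n}\big(f(Z_i)\mathbf 1\{W_i\in I\}-\mathbb E[f(Z_i)\mathbf 1\{W_i\in I\}]\big).$$

The set of the $\lceil Nu\rceil$ largest observations and the set $\{i:W_i\le u\}$ are nested. Their sizes differ by at most $|S_1((0,u])|+1$. Accounting also for the rounding in the denominator of $\widehat r_g$, we get

$$Nu\,|\widehat r_g(u)-r_g(u)|\le|S_{\ell_g}((0,u])|+|S_1((0,u])|+2.\tag{11}$$

For $Nu\ge1$, (4) follows from (T1) and (T2) with envelope $\mathbf 1\{W\le u\}$. For $Nu<1$ it is trivial.

**Reduction to blocks.** Put $v=V+\log(N/\delta)\ge2$. If $v\ge N$, then (3) is trivial. Otherwise let $J\ge0$ be the largest integer with $N2^{-J}\ge v$. Then $J+1\le\log_2N\le2v$. The terms $j>J$ contribute at most $2^{-J}<2v/N$ to the sum in (3).

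Define the blocks $E_j=I_j$ for $j<J$ and $E_J=(0,2^{-J}]$, and let

$$\Xi_j(f)=(N2^{-j})^{-1/2}\sup_u|S_f(E_j\cap(0,u])|.$$

Decomposing $(0,u]$ along the blocks in (11) gives, for $j\le J$,

$$2^{-j/2}\sup_{I_j}|\widehat r_g-r_g|\le\frac2{\sqrt N}\sum_{i=j}^J2^{-(i-j)/2}\{\Xi_i(\ell_g)+\Xi_i(1)\}+\frac{4\cdot2^{j/2}}N.$$

By Young's convolution inequality and $2^{J+1}\le N$, the Euclidean norm of the left side over $j\le J$ is at most $CN^{-1/2}(1+\sup_f|\Xi(f)|_2)$. It remains to show that $\sup_f|\Xi(f)|_2\le C\sqrt v$ with probability at least $1-\delta$.

**Joint control of the blocks.** Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^{J+1}$, with $|\mathcal N|\le5^{J+1}$. For $a\in\mathcal N$, put

$$h_a=\sum_ja_j(N2^{-j})^{-1/2}\mathbf 1_{E_j}.$$

Then $\sup|h_a|\le v^{-1/2}$ and $n\,\mathbb Eh_a(W)^2\le1$. Let $\xi_a$ be the supremum, as in Section 2.3, over the functions

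$$(z,w)\mapsto h_a(w)f(z)\mathbf 1_E(w),\qquad f\in\mathcal F,\quad E=\bigcup_j\big(E_j\cap(0,u_j]\big),$$

where rational $u_j$ suffice. The net property gives $\sup_f|\Xi(f)|_2\le2\max_a\xi_a$.

The sets $E$ have VC dimension at most $J+1$. Apply (T1) to the factors $f$ and $\mathbf 1_E$, under the probability measure proportional to $h_a^2\,dQ$. The product class, with envelope $|h_a|$, then has covering numbers at most $(C/\epsilon)^{2(V+J+1)}$. Thus (T2) gives $\mathbb E\xi_a\le C\sqrt v$.

Finally, apply (T3) with $x=\log(5^{J+1}/\delta)\le Cv$ and take a union bound. With probability at least $1-\delta$,

$$\max_a\xi_a\le C(\sqrt v+\sqrt x+x/\sqrt v)\le C\sqrt v.\qquad\square$$

## Appendix B. Proof of Lemma 3.1

Let $\mathcal H$ be the space of functions $g\mapsto\langle w,\psi(g)\rangle$, with the supremum norm. Its dimension is at most $D$. If $\mathcal H=\{0\}$, any singleton is a set of anchors.

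Otherwise, the unit sphere of $\mathcal H$ has a $1/4$-net with at most $9^D$ elements. For each element $h$ of the net, select $g$ with $|h(g)|\ge3/4$. Every unit vector has absolute value at least $1/2$ at one of the selected points. This proves (5).

Fix $w$, and put

$$\Delta_w=\sup_g|\langle w,\psi(g)\rangle-R_\infty(g)|,\qquad\epsilon=\max_{g\in\mathcal A}|y_g-R_\infty(g)|.$$

On $\mathcal A$, the function $\langle w,\psi\rangle$ is within $\Delta_w+\epsilon$ of $y$. By minimality, so is $\langle\widehat w,\psi\rangle$. By (5), the two functions differ by at most $4(\Delta_w+\epsilon)$ on $\mathcal G$. The triangle inequality and an infimum over $w$ give (6).

Let $\Lambda$ be the right side of (7), and take finite sets $\mathcal G_i\uparrow\mathcal G$ containing $\mathcal A$. By $\ell^\infty$–$\ell^1$ duality on $\mathcal G_i$, some $h_i\in\mathcal H$ satisfies $\max_{\mathcal G_i}|h_i-R_\infty|\le\Lambda$. The sequence $(h_i)$ is bounded by (5), and any limit point $h$ satisfies $\sup_{\mathcal G}|h-R_\infty|\le\Lambda$. $\square$

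## Appendix C. Proof of Theorem 3.1

### C.1 Upper Bound

**Step 1: the features.** Let $\nu=\lceil\log N\rceil$. Let $\kappa$ be the law of $e^{-\Gamma}$, where $\Gamma$ is a sum of $\nu$ independent exponential variables with mean $1/\nu$, and write $T=T_\kappa$. By Minkowski's inequality,

$$\|Tf\|_2\le\mathbb E[e^{\Gamma/2}]\,\|f\|_2=\Big(1-\frac1{2\nu}\Big)^{-\nu}\|f\|_2\le2\|f\|_2.\tag{12}$$

In the variable $s=-\log u$, we have $T=S^\nu$, where

$$Sh(s)=\nu\int_s^\infty e^{-\nu(x-s)}h(x)\,dx.$$

The operator $S$ is a contraction for the supremum norm, and $(Sh)'=\nu(S-I)h$ almost everywhere. If $|h|\le1$, then $S^\nu h$ therefore has $\nu-1$ continuous derivatives, the last of which is Lipschitz. Its $\nu$-th derivative is $\nu^\nu(S-I)^\nu h$, which is bounded by $(2\nu)^\nu$.

Define the linear map

$$\Psi(f)=\left(\frac{d^l}{ds^l}(Tf)(e^{-s})\Big|_{s=i/16}\right)_{0\le l<\nu,\ 0\le i<16\nu},$$

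and take $\psi(g)=\Psi(\widehat r_g)$, so that $D=16\nu^2$. These features do not depend on $\mathfrak B$.

Suppose that $|f|\le1$ and $\Psi(f)=0$. Taylor's formula on each interval $[i/16,(i+1)/16]$ gives, for $u\ge e^{-\nu}$,

$$|Tf(u)|\le\frac{(2\nu/16)^\nu}{\nu!}\le(e/8)^\nu\le e^{-\nu}\le\frac1N.$$

On the remaining interval, of length at most $1/N$, we have $|Tf|\le1$. Hence

$$\|Tf\|_2\le2/\sqrt N.\tag{13}$$

**Step 2: the approximation error.** Let $B\in\mathfrak B$ contain all the $b_g$. Work on the event (3) for the first half, with $\sigma=\sigma_N(V,\delta/2)$. For $\lambda$ as in (7), put

$$f=\sum_g\lambda_g\widehat r_g,\qquad c=\sum_g\lambda_gR_\infty(g),\qquad b=\sum_g\lambda_gb_g.$$

Then $|f|\le1$, $\Psi(f)=0$, $b\in B$ and $\|c+b-f\|_2\le\sigma$. Since $T$ fixes constants, (12) and (13) give $\|c+Tb\|_2\le2\sigma+2/\sqrt N$. By stability, $Tb$ lies in a member of $\mathfrak B$. Therefore (7) yields

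$$\Delta\le\omega(2\sigma+2/\sqrt N).$$

**Step 3: the anchors.** Put $\sigma'=\sigma_N(4D,\delta/2)$. Condition on the first half and apply Proposition 3.1 to $\mathcal A$. With probability at least $1-\delta/2$, all anchors satisfy $\|\widehat r'_g-r_g\|_2\le\sigma'$.

Let $y_g$ be the first rational $y$, in a fixed enumeration, such that $\widehat r_g'-y$ is at $L^2$ distance less than $2\sigma'$ from $\bigcup_{B'\in\mathfrak B}B'$. Set $y_g=0$ if there is none. On the above event, every rational close enough to $R_\infty(g)$ qualifies. There is then $b'\in B'\in\mathfrak B$ with

$$\|R_\infty(g)-y_g+b_g-b'\|_2\le3\sigma'.$$

Thus $|y_g-R_\infty(g)|\le\bar\omega(3\sigma')$.

**Step 4: conclusion.** We have $2\sigma+2/\sqrt N\le C\max(\sqrt{V/N},\sigma')$. Combining Steps 2 and 3 with (6) and (2) proves (9). For the upper bound in (8), take $\delta=1/N$. The failure event and the optimization error contribute at most $2/N$, which is absorbed by (2).

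### C.2 Lower Bound

**Construction.** Let $\theta_1,\dots,\theta_V$ be shattered by $\mathcal G$. Take $\mathbf X=\Theta/U$, where $\Theta$ is uniform on these points and $U$ is independent and uniform on $(0,1)$. For $\tau\in\{-1,1\}^V$ and $\phi:(0,1]\to[-3,3]$, define $P_{\tau,\phi}$ by

$$\mathbb P(Y=1\mid\Theta=\theta_j,U)=\frac12+\frac{\tau_j}{12}\,\phi(nU/N)\,\mathbf 1\{U\le N/n\}.\tag{14}$$

Suppose that $\phi=c+b$, with $c\ge0$ and $b\in B\in\mathfrak B$. The norm is unit Pareto, and (14) converges as $U\to0$, so the law is regularly varying.

Let $H$ denote $T_\kappa$ for the uniform measure $\kappa$. Averaging (14) gives

$$b_g=-\frac{Hb}{12V}\sum_j\tau_jg(\theta_j)\in HB.$$

By stability, $P_{\tau,\phi}\in\mathcal P(\mathfrak B)$. Also, $\inf_{\mathcal G}R_\infty=1/2-c/12$.

For any classifier $f$ on $\mathbb R^d$, put $\bar f_j(t)=\mathbb E[f(\theta_j/U)\mid U<1/t]$. Uniformly in $f$, as $t\to\infty$,

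$$R_t(f)-\inf_{\mathcal G}R_\infty=\frac c{12V}\sum_j\{1-\tau_j\bar f_j(t)\}+o(1).\tag{15}$$

We use the bound $(x-y)^2/\{y(1-y)\}$ for the Kullback–Leibler divergence between Bernoulli laws with parameters $x$ and $y$. All parameters in (14) lie in $[1/4,3/4]$.

**The first term.** We follow Assouad's method. Take $c\ge0$ and $b$ with $\|c+b\|_2\le\sqrt{V/N}$. Then $c\le2$, so $\phi=c+b$ is allowed. If $\tau$ and $\tau'$ differ only in coordinate $j$, then

$$\mathrm{KL}\big(P_{\tau,\phi}^{\otimes2n},P_{\tau',\phi}^{\otimes2n}\big)\le\frac{2N}V\cdot\frac{16}3\cdot\frac{\|\phi\|_2^2}{36}<\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For any learned classifier $f$, the expectations of $1-\tau_j\bar f_j(t)$ under the first law and of $1-\tau'_j\bar f_j(t)$ under the second therefore sum to at least one.

Averaged over $\tau$, the expectation of (15) is at least $c/24+o(1)$. The reverse Fatou lemma, along integer $t$, gives $\mathfrak M\ge c/24$. Taking the supremum over $(c,b)$ and using the symmetry of bias sets, we get $\mathfrak M\ge\omega(\sqrt{V/N})/24$.

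**The second term.** Take $c\ge0$, $b\in B$ and $b'\in B'$ with $\|c+b+b'\|_2\le N^{-1/2}$. Then $c\le3$. Use the construction with the single direction $\theta_1$, and compare $P_{+1,\,c/2+b}$ with $P_{-1,\,c/2+b'}$.

Both laws belong to $\mathcal P(\mathfrak B)$. Their conditional probabilities differ by $(c+b+b')/12$, so the divergence between the two samples is again below $1/2$. The same argument, with $c/2$ in place of $c$, gives $\mathfrak M\ge\bar\omega(N^{-1/2})/48$.

Combining the two bounds with weights $1/3$ and $2/3$ proves the lower bound in (8). $\square$

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 4.1

The upper bound follows from (4), with $k=\lceil Nu\rceil$. For the lower bound, take $c$ with

$$0<2c<\inf_u\{A(u)+\sigma/\sqrt u\},$$

and let $b=-\min(c,A)$. The function $c+b$ takes values in $[0,c]$. It vanishes unless $A(u)<c$, which forces $u<\sigma^2/c^2$. Thus $\|c+b\|_2\le\sigma$, and

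$$\omega(\sigma)\ge\tfrac12\inf_u\{A(u)+\sigma/\sqrt u\}.\tag{16}$$

Theorem 3.1 completes the proof. $\square$

### D.2 Proof of Theorem 4.1

Constants in this subsection depend on the parameters of Assumption 4.1.

**Lemma D.1 (Elimination).** *There is an integer power $\lambda\in(0,1)$ of $1/2$, depending only on these parameters, with the following property. For all $(A_j)$ satisfying (10) and all $u\in(0,1]$, there are weights $w_0,\dots,w_m$ with*

$$\sum_iw_i=1,\qquad\sum_i|w_i|\le C,\qquad\sum_iw_iA_j(\lambda^iu)=0\quad(1\le j\le m).$$

*Proof.* Put $A_0=1$, $\rho_0'=0$ and $\eta=\min_{0\le j<m}(\rho_{j+1}-\rho_j')>0$. Choose $\lambda$ so that $L^2\lambda^\eta\le1/\{2(m+1)!\}$. Consider the matrix $G_{ij}=A_j(\lambda^iu)/A_j(u)$, $0\le i,j\le m$. Its entries are bounded above and below by positive constants. For $j<j'$, (10) gives

$$G_{i,j}\,G_{i+1,j'}\le L^2\lambda^\eta\,G_{i,j'}\,G_{i+1,j}.$$

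Every permutation $\pi$ other than the decreasing one has an index $i$ with $\pi(i)<\pi(i+1)$. Swapping these two values multiplies $\prod_iG_{i,\pi(i)}$ by at least $2(m+1)!$. The decreasing permutation therefore has the largest product, and all the other products sum to at most half of it. Hence $|\det G|$ is bounded below. By Cramer's rule, the solution of $w^\top G=(1,0,\dots,0)$ is bounded. $\square$

**Upper bound.** Put $u=(V/N)^{1/(2\beta+1)}$ and $u'=N^{-1/(2\rho_1+1)}$. Run anchored ERM with

$$\psi(g)=\big(\widehat r_g(\lambda^iu)\big)_{0\le i\le m},\qquad y_g=\widehat r_g'(u').$$

Lemma D.1 and (4) give

$$\mathbb E\Delta\lesssim u^\beta+\sqrt{V/(Nu)}\lesssim(V/N)^{\gamma(\beta)}.$$

By (10), $|b_g(u')|\lesssim u'^{\rho_1}$. Apply (4) to the at most $9^{m+1}$ anchors, conditionally on the first half. This gives

$$\mathbb E\max_{g\in\mathcal A}|y_g-R_\infty(g)|\lesssim u'^{\rho_1}+(Nu')^{-1/2}\lesssim N^{-\gamma(\rho_1)}.$$

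The upper bound follows from (6).

**Lower bound.** Let $\sigma\le1$. Every bias set of the model contains $\{b:|b|\le u^\beta\}$, so (16) gives $\omega(\sigma)\gtrsim\sigma^{2\gamma(\beta)}$.

Next write $\rho=\rho_1$ and $\rho'=\rho_1'$, and put $u_1=\sigma^{2/(2\rho+1)}$ and $c=(1-\rho/\rho')u_1^\rho$. Define

$$A(u)=u^\rho,\qquad\widetilde A(u)=\begin{cases}u^\rho-c,&u\ge u_1,\\(\rho/\rho')\,u_1^\rho\,(u/u_1)^{\rho'},&u<u_1.\end{cases}$$

The function $\widetilde A$ is continuous, takes values in $(0,1]$, and satisfies $u\widetilde A'(u)/\widetilde A(u)\in[\rho,\rho']$. Both $A$ and $\widetilde A$ are therefore valid choices for $A_1$.

The function $c-A+\widetilde A$ vanishes on $[u_1,1]$ and is at most $u_1^\rho$ in absolute value elsewhere. Its norm is at most $u_1^{\rho+1/2}=\sigma$. Hence $\bar\omega(\sigma)\ge c\gtrsim\sigma^{2\gamma(\rho_1)}$, and Theorem 3.1 gives the lower bound. $\square$

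### D.3 Proof of Theorem 4.2

We use Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2). For distinct $\alpha_j>0$,

$$\min_{(c_j)}\Big\|1+\sum_jc_ju^{\alpha_j}\Big\|_2=\prod_j(1+1/\alpha_j)^{-1}.\tag{17}$$

**Upper bounds.** Suppose that $\|c+b\|_2\le\sigma$. Then $\|c+b(\cdot/2)\|_2\le\sqrt2\,\sigma$. Let $r=\lceil\rho^{-1}\log_2(e/\sigma)\rceil$. The terms of $b(u/2)$ with index $j>r$ contribute at most $L2^{-r\rho}\le L\sigma$. Applying (17) to the remaining terms gives

$$|c|\le(\sqrt2+L)\,\sigma\prod_{j\le r}\Big(1+\frac1{j\rho}\Big)\lesssim\sigma r^{1/\rho}.$$

Merging repeated exponents only removes factors from the product. For $b+b'$ there are two sequences of exponents, and the same argument gives $|c|\lesssim\sigma r^{2/\rho}$.

**Lower bounds.** Fix $a>0$ and $r\ge2$. By (17), there is a function $\phi(u)=c+\sum_{j=2}^rc_ju^{ja}$ with

$$\|\phi\|_2=\sigma,\qquad c=\sigma\prod_{j=2}^r\Big(1+\frac1{ja}\Big)\gtrsim\sigma r^{1/a},$$

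where the constant depends on $a$. Write $\phi(u)=Q(u^a)$, with $Q$ a polynomial of degree at most $r$. A change of variables gives $\|Q\|_{L^2[1/2,1]}\lesssim\sigma$.

Expand $Q$ in the orthonormal Legendre polynomials of $[1/2,1]$. By the three-term recurrence, the absolute sums of their coefficients grow at most geometrically with the degree. Thus $\sum_j|c_j|\le C_a^r\sigma$ for some $C_a>1$.

Choose $r=\lfloor\log(1/\sigma)/\log C_a\rfloor$, so that $\sum_j|c_j|\le1$. If $r<2$, the claimed bounds already follow from $\bar\omega(\sigma)\ge\omega(\sigma)\ge\sigma$. Otherwise, $a=\rho$ gives the bound for $\omega$. For $\bar\omega$, take $a=\rho/2$ and separate the even and odd terms of $\phi-c$. Their exponents are $i\rho$ and $(i+\frac12)\rho$, $i\ge1$, and both sequences are allowed.

The bounds on $\mathfrak M$ follow from Theorem 3.1. $\square$

### D.4 Proof of Proposition 4.2

Use (14) with all $\tau_j=1$ and $\phi(u)=c-u^\rho$, where $c=(V/N)^{\gamma(\rho)}$. The bias curves have the required form. Since $\mathcal G$ shatters the directions, weighted ERM predicts at $\theta_j$ the sign of

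$$\sum_iw_iY_{(i)}\mathbf 1\{\Theta_{(i)}=\theta_j\}.$$

This sum is nondecreasing in each label. Replacing $\phi$ by its positive part $\phi_+$ can therefore only increase the probability of predicting $+1$. Replacing $\phi$ by zero makes that probability $1/2$.

Now $\|\phi_+\|_2^2\le c^{2+1/\rho}=V/N$. Keep only the covariates and the labels in direction $\theta_j$. The divergence between the samples for $\phi_+$ and for zero is then at most $(2N/V)\|\phi_+\|_2^2/36\le1/18$, so their total variation distance is at most $1/6$.

Each direction is thus misclassified with probability at least $1/3$. Each such error costs $c/(6V)$, so the expected excess risk is at least $c/18$. $\square$

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

Put $\sigma'=\sigma_n(4D,\delta)\le C\sqrt{\log(n/\delta)/n}$. Condition on the first half and apply Proposition 3.1. With probability at least $1-\delta$, every anchor $g$ satisfies

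$$|(q\widehat a'(g))_i-(qa(g))_i|\le s_i\qquad(i\ge0,\ q\in\mathcal Q_K).$$

Work on this event. Fix an anchor, drop it from the notation, and write $\epsilon_j(q)=\sup_{i\ge j}|(qa)_i-R_\infty|$.

Suppose first that $\epsilon_j(q)\le s_j$. Then

$$|(q\widehat a')_i-R_\infty|\le2s_i\qquad(i\ge j).\tag{18}$$

Hence $(j,q)$ is admissible, and $\widehat j\le j$. Since filters commute, we can define

$$z=\sum_l\widehat q_l\,(q\widehat a')_{j+l}=\sum_lq_l\,(\widehat q\,\widehat a')_{j+l}.$$

The first expression and (18) give $|z-R_\infty|\le2Ks_{j+K}$. The second expression and the admissibility of $(\widehat j,\widehat q)$ give $|z-y|\le4Ks_{j+K}$. Therefore

$$|y-R_\infty|\le6K2^{K/2}s_j.$$

For an arbitrary pair $(j,q)$, apply this to the smallest $j'\ge j$ with $s_{j'}\ge\epsilon_j(q)$. As $s_{j'}\le\max\{s_j,\sqrt2\,\epsilon_j(q)\}$, we obtain

$$|y-R_\infty|\le9K^22^K\{\epsilon_j(q)+2^{j/2}\sigma'\}.$$

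The theorem follows from (6). The optimization error $1/n$ is absorbed in the second term. $\square$

### E.2 Proof of Corollary 5.1

By Proposition 3.1, with probability at least $1-1/n$,

$$\sup_g|\widehat a_i(g)-a_i(g)|\le C\sqrt{2^i(V+\log n)/n}\qquad(i\ge0).$$

Since $\widehat a_i=\widehat a_J$ for $i>J$, every finite combination of the $\widehat a_i$ is available in the first term of Theorem 5.1. The failure events contribute at most $2/n$ to the expected excess risk.

**(i)** Put $x=(V+\log n)/N$. We may assume $x\le1$, as the claim is otherwise trivial. Choose $j$ so that $u=n2^{-j}/N$ lies between $x^{1/(2\beta+1)}/2$ and $x^{1/(2\beta+1)}$. The weights of Lemma D.1 then act on dyadic levels. They bound the first term by a multiple of $u^\beta+\sqrt{x/u}\lesssim x^{\gamma(\beta)}$.

In the second term, take $q=(1,0,\dots,0)$ and a dyadic level corresponding to $u\asymp(N^{-1}\log n)^{1/(2\rho_1+1)}$, with $u\le1$. This bounds it by a multiple of $(\log n)(N^{-1}\log n)^{\gamma(\rho_1)}$. Adding the two bounds proves (i).

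**(ii)** Let $q$ be the coefficient vector of the polynomial

$$z\mapsto\prod_{j\le m}\left(\frac{z-2^{-\rho_j}}{1-2^{-\rho_j}}\right)^{l_j+1}.$$

Its coefficients sum to one, and it annihilates each sequence $i\mapsto i^{l_j}2^{-i\rho_j}$. Hence

$$\sup_g|(qa(g))_i-R_\infty(g)|\lesssim2^{-i\beta}\qquad\text{whenever }2^{-i}\le p_0.$$

Since $K\to\infty$, this filter, padded with zeros, belongs to $\mathcal Q_K$ for all large $n$. Smaller $n$ are absorbed in the constant, as is the case $V+\log n>n$.

Use $q$ in both terms of Theorem 5.1, at a level $2^{-j}\le p_0$ of order $x^{1/(2\beta+1)}$. Take $x=(V+\log n)/n$ in the first term and $x=n^{-1}\log n$ in the second. Each trade-off is then at most a multiple of the corresponding $x^{\gamma(\beta)}$, and $K^22^K\le2\log n$. This proves (ii). The last assertion follows because $\gamma(\beta)\to1/2$ as $\beta\to\infty$. $\square$
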